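# HOW MANY STAGES DOES A CONVEX PROGRAM NEED?

Claude

*Autonomous unpublished manuscript*

### Sharp Smoothness Thresholds for Linear Programming under Uncertainty

## ABSTRACT

An $N$-stage linear program with fixed matrices and costs, and with random, possibly dependent, right-hand sides, has a convex recourse function. This paper determines, for each $N$, how much smoothness the converse requires. In $n\ge2$ variables let $s_2=n+1$ and $s_{N+1}=2+\frac n2\frac{s_N-2}{s_N-1}$. If $s>s_N$, every $C^s$ function with positive definite Hessian is exactly an $N$-stage recourse function on any compact convex set. If $2\le s<s_N$, this fails on every cube, whatever the size of the program. Hence each added stage strictly enlarges the class of equivalent convex programs. The thresholds decrease to $n/2+1$, and some strongly convex function of class $C^{n/2+1}$ is obtained with no number of stages.

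## 1. INTRODUCTION

A program under uncertainty is usually studied through a deterministic program in the first decision alone. All later observations and corrective actions are then compressed into one convex function. We ask which functions can arise in this way, and whether the function retains any trace of the number of stages behind it.

### A. Programming under Uncertainty

R. Wets [13] studied the equivalent convex program of the two-stage linear model. R. Van Slyke and R. Wets [12] extended it to convex costs and to decisions in Banach spaces. With arbitrary convex second-stage costs their convexity theorem has a trivial converse, since the second decision may copy the first. The question has content for the linear model from which they start.

Much later work derives further properties of the recourse function from assumptions on the distribution; see W. Römisch and R. Schultz [11]. In the converse direction, W. Klein Haneveld, L. Stougie and M. van der Vlerk [7] represent convex functions of one variable by simple recourse. The inversion formula of random utility theory, for which see D. McFadden [9], recovers a density from an expected maximum. Our two-stage construction uses both ideas.

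### B. Sequential Decision Processes

Van Slyke and Wets model a control system by finitely many corrective actions. They observe that their theory carries over to any number of stages, and that a stage is sometimes only a modeling device. Convexity does carry over. We show that the class of attainable convex functions nevertheless changes at every stage.

The nearest results of this kind known to us concern neural networks. Following A. Barron [2], Y. Yang and D.-X. Zhou [14] showed that smoothness above $(n+3)/2$ gives a representation as a signed mixture of hinge functions. The recent paper [15] shows that a second hidden layer improves approximation under a norm constraint. Those models allow arbitrary directions and signs. Here the matrices are fixed, the mixtures are positive, and the only nonlinear operation is minimization.

### C. The Smoothness Thresholds

Throughout, $n\ge2$ is the dimension of the first decision. Put

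$$s_2=n+1,\qquad s_{N+1}=2+\frac n2\cdot\frac{s_N-2}{s_N-1}.\tag{1}$$

The numbers $\beta_N=(s_N-1)/n$ satisfy $\beta_2=1$ and $\beta_{N+1}-\frac12=(\beta_N-\frac12)/(n\beta_N)$. Thus $s_N$ decreases strictly to $n/2+1$.

We prove that $s_N$ is the critical smoothness for $N$ stages. Section 2 states the theorem and constructs the programs: a new stage uses the gradient of an old recourse function as the phase of a rapid oscillation. Section 3 proves the matching lower bound by counting the possible gradients along optimal decisions.

The counting argument is in the tradition of Vitushkin and Kolmogorov [8]. It uses Maurey's sampling method [10] in multilevel form [5], and adaptive partitions like those of Birman and Solomyak [3]. The finite sets of directions in (18) are analogous to the scenario-independent building blocks of Aschenbrenner and Hemmecke [1].

## 2. THE EQUIVALENT CONVEX PROGRAM

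### A. The Problem

A *format* of $N$ stages is a list of cost vectors and matrices $(q_t,T_t,W_t)$, $t=2,\dots,N$, of compatible finite sizes. Its *recourse functions* are defined recursively. For $N=1$ there is only the zero function. For $N\ge2$, take a random vector $\xi(\omega)$ and, for each $\omega$, a recourse function $Q_\omega$ of the format with its first triple removed. Let

$$Q(u,\omega)=\inf\{q_2v+Q_\omega(v)\mid T_2u+W_2v\ge\xi(\omega)\},\qquad Q(u)=E\,Q(u,\omega).\tag{2}$$

The expectation is taken for $u$ in $K=\{u\mid Q(u,\omega)<+\infty\text{ for all }\omega\}$, and $Q=+\infty$ elsewhere. We require that $K\ne\emptyset$ and that $Q(u,\cdot)$ be real-valued and integrable for $u\in K$. Equations and sign constraints can be written in this form. Later distributions may depend on earlier observations.

(3) **Definition:** A real function is an *$N$-stage function on $D$* if it agrees on $D$ with a recourse function of some format of $N$ stages. A family of such functions is *$N$-realizable on $D$* if one format and one bound on the right-hand sides serve for all its members, with every stage feasible whatever the preceding decision.

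We write $C^s$ for the Hölder class, with its usual meaning for integer $s$, and $\|\cdot\|_s$ for its norm on $\mathbb R^n$.

(4) **THEOREM:** Let $n\ge2$ and $N\ge2$.

a) Let $D\subset\mathbb R^n$ be compact and convex, and let $s>s_N$. If $f$ is $C^s$ near $D$ and has positive definite Hessian on $D$, then $\{f\}$ is $N$-realizable on $D$.

b) There is a function on $\mathbb R^n$, of class $C^s$ for every $s<s_N$ and with Hessian between $I/2$ and $2I$, which is not an $N$-stage function on any cube.

c) There is a function of class $C^{n/2+1}$, with the same Hessian bounds, which agrees on no cube with a recourse function of any number of stages.

(5) **Corollary:** For $n\ge2$, $N\ge2$ and every cube $D$, some $(N+1)$-stage function on $D$ is not an $N$-stage function on any subcube.

*Proof:* Apply a), with $N+1$ stages, to the function in b). ∎

### B. Two Stages

(6) **Lemma:**

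(i) Realizability with $N$ stages implies realizability with $N+1$. It is preserved by adding two families, by multiplication by a fixed positive number, and by composition with a fixed linear map. It is also preserved by mixtures, countable or over a parameter on which the distributions depend measurably.

(ii) If $R(u,t)$ ranges over an $N$-realizable family on $D\times[-1,1]^m$, the functions $\min_{t\in[-1,1]^m}R(u,t)$ are $(N+1)$-realizable on $D$.

(iii) If $G$ is a fixed maximum of finitely many affine functions, the functions $E\,G(u-\xi)$, with $\xi$ in a fixed bounded set, are 2-realizable.

(iv) A uniformly bounded, uniformly Lipschitz family of convex functions on a compact interval is 2-realizable. So is a positive semidefinite quadratic form on a cube.

*Proof:* For (i), append an idle stage, run two programs side by side, or change the costs or $T_2$. For a mixture, reveal its index at the second stage. For (ii), insert a stage which copies $u$ and chooses $t$. For (iii), minimize a scalar subject to its dominating each affine piece.

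For (iv), a convex $L$-Lipschitz function $\psi$ on an interval equals a constant plus $L\,E|y-\xi|$. Here $\xi$ lies in the interval and has distribution function $(1+\psi'_+/L)/2$ in its interior. The constant goes into a right-hand side. A semidefinite form is a sum of squares of linear forms. ∎

(7) **Definition:** A function $f$ is *$(N,\sigma)$-interior on $D$* if $\{f+h\mid\|h\|_\sigma\le\varepsilon\}$ is $N$-realizable on $D$ for some $\varepsilon>0$. We say that $P(N,\sigma)$ holds if, on each cube, some function in $C^\infty(\mathbb R^n)$ is $(N,\sigma)$-interior.

(8) **PROPOSITION:** Suppose $P(N,\sigma)$ holds and $s>\sigma>2$. If $f$ is $C^s$ near a compact convex set $D$, with positive definite Hessian on $D$, then $f$ is $(N,\sigma)$-interior on $D$.

*Proof:* Let $f_0$ be smooth and interior, with radius $\varepsilon$, on a cube containing $D$. For small $\delta>0$, the function $g=f-\delta f_0$ is convex on a convex neighborhood of $D$. Choose a mollifier $\kappa$ such that $g*\kappa$ is $C^\sigma$-close to $g$ near $D$. Next choose a maximum $G$ of finitely many tangent planes of $g$, uniformly so close to $g$ that $G*\kappa$ is $C^\sigma$-close to $g*\kappa$.

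After a cutoff, $f=G*\kappa+\delta(f_0+h_0)$ on $D$, with $\|h_0\|_\sigma\le\varepsilon/2$. Apply (6)(i) and (iii). ∎

Let $\theta=(1,\dots,1)$ and $\partial_\theta=\partial_1+\dots+\partial_n$.

(9) **PROPOSITION:** $P(2,n+1)$ holds.

*Proof:* Let $G(u)=\max(0,u_1,\dots,u_n)$. Then $1-\partial_\theta G$ is the indicator of the negative orthant. Hence $G$ is a fundamental solution of $\mathcal D=(-1)^{n+1}\partial_1\cdots\partial_n\partial_\theta$.

Fix a smooth cutoff $\chi$ equal to 1 on the cube. Fix also a smooth, compactly supported probability density $\rho$ which is positive on the support of $\chi$. If $\|h\|_{n+1}$ is small, $\rho+\mathcal D(\chi h)$ is a probability density. Its convolution with $G$ is $G*\rho+\chi h$. Apply (6)(iii). ∎

### C. The Added Stage

Brackets $\langle\cdot\rangle$ denote the mean over a period. For $\varepsilon>0$ and $\nu\ge1$, define the averaging operator

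$$S_\nu F(u)=2\big\langle\cos^2\gamma\;F(u-\varepsilon\nu^{-1}\sin\gamma\;\theta)\big\rangle_\gamma .$$

(10) **PROPOSITION:** Suppose $P(N,\sigma)$ holds with $\sigma>2$, and let $D$ be a cube. For small $\varepsilon>0$ the functions

$$\tfrac12|u|^2+\frac{\varepsilon}{2\nu^2}\,S_\nu\Big[\prod_{l=0}^n\cos(\nu\,\partial_\theta H_l)\Big](u)\tag{11}$$

form an $(N+1)$-realizable family on $D$. Here $\nu\ge1$ is arbitrary and $\|H_0\|_\sigma\le\varepsilon$. For $l\ge1$, $H_l$ is any $C^2$ function of $u_l$ alone with $H_l(0)=0$ and $|H_l'|,|H_l''|\le\varepsilon$.

*Proof:* For $b\in[0,2\pi]$ let $c(x)=\varepsilon\nu^{-2}\cos(\nu x+b)$. Define

$$\tilde H_l(y)=\max_r\{H_l(y-r\theta)-r^2/2\},\qquad \tilde c(y)=\max_x\Big\{c(x)-\frac{(y+x)^2}{2(n+1)}\Big\}.$$

For small $\varepsilon$ both problems are strongly concave. We have $\nabla\tilde H_l(y-\partial_\theta H_l(y)\theta)=\nabla H_l(y)$. The inverse function theorem in $C^{\sigma-1}$ therefore gives $\|\tilde H_0\|_\sigma=O(\varepsilon)$. The functions $\tilde c,\tilde H_1,\dots,\tilde H_n$ each depend on one variable, and their first two derivatives are $O(\varepsilon)$, uniformly in $\nu$ and $b$.

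For $t=(t_0,\dots,t_n)$ put

$$R(u,t)=\tfrac12|u|^2+\tfrac12|t|^2+\sum_l\tilde H_l(u+t_l\theta)+\tilde c\Big(\sum_lt_l\Big).$$

Fix $\delta>0$ so small that the form

$$\tfrac12|u|^2+\tfrac12|t|^2-\delta\Big[|u+t_0\theta|^2+\sum_{l\ge1}(u_l+t_l)^2+\Big(\sum_lt_l\Big)^2\Big]$$

is positive semidefinite. Add each subtracted term to the corresponding $\tilde H_l$ or $\tilde c$. For small $\varepsilon$, (8) applies to $\delta|y|^2+\tilde H_0(y)$, and (6)(iv) applies to the other terms. Thus the functions $R$ are convex and $N$-realizable on $D\times[-1,1]^{n+1}$.

We compute the minimum in $t$. Fix $u$ and put $G(p)=\sum_lH_l(u+p\theta)$. By contraction, the system

$$x=G'(p),\qquad p=c'(x)\tag{12}$$

has a unique solution. Let $x_l=\partial_\theta H_l(u+p\theta)$ and $t_l=p-x_l=O(\varepsilon)$. At this $t$, the maxima defining $\tilde H_l$ and $\tilde c$ are attained at $r=-x_l$ and at $x$. Hence $\partial R/\partial t_l=t_l+x_l-p=0$. Substitution gives

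$$\min_tR(u,t)=\tfrac12|u|^2+\Phi(b),\qquad \Phi(b)=G(p)-px+c(x).$$

We now average over $b$ with weight $1+\cos b$. Put $\gamma=\nu x+b$. Then

$$p=-\varepsilon\nu^{-1}\sin\gamma,\qquad b=\gamma-\nu G'(p),\qquad db=(1+\varepsilon G''(p)\cos\gamma)\,d\gamma .$$

Any function of $\sin\gamma$, multiplied by $\cos\gamma$, has mean zero. Therefore

$$\langle\Phi\rangle_b=\langle G(p)\rangle_\gamma-\langle pG'(p)\rangle_\gamma+\varepsilon^2\nu^{-2}\langle G''(p)\cos^2\gamma\rangle_\gamma=\langle G(p)\rangle_\gamma ,$$

the last two terms canceling on integration by parts. By (12), $\Phi'(b)=-\varepsilon\nu^{-2}\sin\gamma$. Two integrations by parts give

$$\langle\Phi\cos b\rangle_b=\varepsilon\nu^{-2}\big\langle\cos\gamma\,\cos(\gamma-\nu G'(p))\big\rangle_\gamma=\varepsilon\nu^{-2}\big\langle\cos^2\gamma\,\cos(\nu G'(p))\big\rangle_\gamma .$$

Finally, replace each $H_l$ by $\pm H_l$ with independent fair signs, and average. The term $\langle G(p)\rangle_\gamma$ disappears, and the cosine of the sum becomes the product of the cosines. The result is (11), and (6)(i), (ii) apply. ∎

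### D. The Objective Function

(13) **PROPOSITION:** If $P(N,\sigma)$ holds with $\sigma>2$, then $P(N+1,\sigma')$ holds for every $\sigma'>2+\frac n2\frac{\sigma-2}{\sigma-1}$.

*Proof:* Fix a cube $D$ and $\varepsilon<1$ as in (10). Let $\|h\|_{\sigma'}\le1$. Constants $C$ will not depend on $h$ or $\lambda$.

The Littlewood–Paley decomposition gives $h=\sum h_\lambda$ over $\lambda=1,2,4,\dots$, where $h_\lambda$ has spectrum in $[-\lambda,\lambda]^n$ and $|h_\lambda|\le C\lambda^{-\sigma'}$. Let $\nu=C_0\lambda$, with $C_0$ a large constant. By Bernstein's derivative inequality, $S_\nu-I$ has norm at most $1/2$ on bounded functions with this spectrum. Thus $h_\lambda=S_\nu f_\lambda$, where $f_\lambda$ has spectrum in the same cube and $|f_\lambda|\le C\lambda^{-\sigma'}$.

The sampling formula reads $f_\lambda(u)=\sum_{j\in\mathbb Z^n}f_\lambda(j/\lambda)\prod_i\kappa(\lambda u_i-j_i)$, for a fixed Schwartz function $\kappa$. Cut $\kappa$ into pieces by a smooth partition of unity on intervals of length 2. On $D+[-1,1]^n$, this expresses $f_\lambda$ as a countable positive combination, of total weight at most $C\lambda^{-\sigma'}$, of functions

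$$F(u)=\sum_jc_j\prod_{i=1}^n\kappa_i(\lambda u_i-j_i).\tag{14}$$

Here $|c_j|\le1$ and the indices satisfy $|j_i|\le C\lambda$. Each $\kappa_i$ is smooth and supported in $[-1,1]$, with $|\kappa_i|,|\kappa_i'|\le1$.

Let $m=\lceil\lambda^{(\sigma-2)/(\sigma-1)}\rceil$ and $\mu=\lambda/m$, so that $1\le\mu^{\sigma-1}\le\lambda$. Assign $j$ to the *block* $k=\lfloor j/m\rfloor\in\mathbb Z^n$. After splitting $F$ into $4^n$ parts, we may suppose that $j$ ranges over a product $I_1\times\dots\times I_n$ whose blocks are all congruent modulo 4.

Take independent fair signs $\zeta_{i,a}$, $a\in I_i$, and put

$$A_i(y)=\sum_{a\in I_i}\zeta_{i,a}\kappa_i(\lambda y-a),\qquad \tau_k=\sum_{j\text{ in block }k}c_j\prod_i\zeta_{i,j_i},\qquad \tau=1+\max_k|\tau_k|.$$

Then $|A_i|\le2$ and $|A_i'|\le2\lambda$. Khintchine's inequality, applied in each of the $n$ indices, bounds the $L^r$ norm of $\tau_k$ by $C_rm^{n/2}$ for $r\ge2$. Hence $E\tau\le C_r\lambda^{n/r}m^{n/2}$.

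Fix a smooth function $\hat H$ supported in $(-2,2)^n$ and equal to $u_1$ near $[-1,1]^n$. Define

$$H_0(u)=\frac1{\nu\mu}\sum_k\arccos(\tau_k/\tau)\,\hat H(\mu u-k),\qquad H_i(u_i)=\frac1\nu\int_0^{u_i}\arccos(A_i/4).$$

The terms of $H_0$ have disjoint supports, so $\|H_0\|_\sigma\le C\mu^{\sigma-1}/\nu\le C\lambda/\nu$. Likewise $|H_i'|,|H_i''|\le C\lambda/\nu$. These constants do not depend on $C_0$, so the conditions of (10) hold when $C_0$ is large.

Both $F$ and $\prod A_i$ vanish outside the disjoint cubes $\mu u-k\in[-1,1]^n$. On the cube of block $k$ we have $\tau\cos(\nu\partial_\theta H_0)=\tau_k$, and orthogonality gives $E[\tau_k\prod A_i]=F$. Thus

$$F=4^nE\Big[\tau\prod_{l=0}^n\cos(\nu\partial_\theta H_l)\Big].$$

On $D$, we have now written $h$ as a countable positive combination of the second terms of (11). The total weight is at most

$$C_r\sum_\lambda\lambda^{2-\sigma'+n/r}\,m^{n/2},$$

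which is finite for large $r$. The zero function is also such a term: take $H_1'=\pi/(2\nu)$ with $\nu$ large. So, for a fixed $\delta>0$, the function $\frac12|u|^2+\delta h$ is a mixture of functions (11). ∎

*Proof of (4)a):* By (9), (13) and the continuity of the recursion (1), $P(N,\sigma)$ holds for every $\sigma>s_N$. Apply (8) with $s_N<\sigma<s$. ∎

## 3. THE LOWER BOUND

### A. The Smoothed Problem

We use Hoffman's theorem [6]: the distance from a point to a nonempty polyhedron $\{v\mid Av\ge b\}$ is at most a constant, depending only on $A$, times the largest constraint violation.

(15) **PROPOSITION:** For each format of $N$ stages there is a finite set $S$, containing the coordinate vectors and their negatives, with the following property. A recourse function which is finite on a cube is a uniform limit there of functions

$$\operatorname{avg}\,\min_{v_2}\,\operatorname{avg}\cdots\min_{v_{N-1}}\,\operatorname{avg}\;\max_{s\in S}\big(s\cdot(u,v_2,\dots,v_{N-1})+b_s\big).\tag{16}$$

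Each of the $N-1$ averages is a finite convex combination. The real numbers $b_s$ depend on the leaf of the resulting tree.

*Proof:* We claim that $K=\{u\mid Gu\ge g\}$, where entries $-\infty$ are allowed in $g$, and that $Q(\cdot,\omega)$ and $Q$ are $L$-Lipschitz on $K$. Here $G$ and $L$ depend only on the format. Inductively, append the inequalities for the domain of $Q_\omega$ to those in (2). Fourier–Motzkin elimination of $v$, followed by intersection over $\omega$, gives $G$. Hoffman's theorem gives $L$. We keep the appended inequalities.

On a compact subset of $K$, the law of large numbers and equicontinuity show that $Q$ is uniformly close to a finite average of the $Q(\cdot,\omega)$. In each of these, restricting $v$ to a large box changes the value uniformly little. To see this, take nearly optimal solutions on a finite net and move them by Hoffman's theorem. The admissible $v$ now lie in a compact subset of the domain of $Q_\omega$, and we repeat the argument. This produces a finite tree.

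Going backward through the tree, replace each stage's constraints by a multiple of their largest violation, added to the cost. By Hoffman's theorem, a multiple depending only on the format preserves the value wherever the constraints are feasible. The new value functions are finite everywhere, with Lipschitz constants depending only on the format.

Move all costs to the leaves and carry out the minimization in $v_N$ by linear programming duality. Each leaf becomes a maximum of affine functions with slopes in a fixed finite set. Enlarge that set to $S$, and give the missing slopes intercepts tending to $-\infty$. The functions (16) then decrease to the value of the tree, uniformly on the cube by Dini's theorem. ∎

Fix an integer $M$ and let $\lambda=2^\ell$, $\ell\ge1$.

(17) **Definition:** We form classes of convex $C^2$ functions $R$ on Euclidean spaces, always subject to $|\nabla R|\le M$ and $\|\nabla^2R\|\le\lambda^M$.

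(B) The *base class* on $\mathbb R^k$ consists of the functions with $\nabla R(z)=\sum_{i=1}^Ms_iF_i(L_iz)$. Here $|s_i|\le M$, the $L_i$ are linear maps of norm at most $\lambda^M$, and the $F_i$ are 1-Lipschitz distribution functions of at most $M$ variables.

(E) *Elimination* replaces a class by the functions $\min_yR(z,y)$, where $y$ is the last coordinate. Only those members $R$ are used for which the minimum is attained, $R_{yy}>0$, and $|\nabla_zR_y|\le MR_{yy}$.

(A) *Averaging* replaces a class by those finite convex combinations $R=\sum P_\omega\varphi_\omega$ of its members which satisfy

$$\sum P_\omega|\nabla\varphi_\omega(z)-\nabla\varphi_\omega(z')|\le M|\nabla R(z)-\nabla R(z')|\quad\text{for all }z,z'.$$

A *type* consists of $M$, $k$ and a finite sequence of operations (E) and (A). There are countably many types, and each defines a class for every $\ell$. These classes are invariant under translation of the argument and multiplication by numbers in $(0,1]$.

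(18) **PROPOSITION:** Let $f$ be an $N$-stage function on a cube. There is a type with $N-2$ averagings whose class contains, for every $\ell$, a function within $M\lambda^{-2n}$ of $f$ on the cube.

*Proof:* Let $\eta=\lambda^{-2n}$ and approximate $f$ within $\eta$ by (16). Replace each maximum by $\eta\log\sum_s\exp((s\cdot z+b_s)/\eta)$. This changes the value by at most $\eta\log|S|$. All functions in the tree are now smooth and coercive, with positive definite Hessians. Their gradients are $O(1)$ and their Hessians are $O(1/\eta)$, since averaging and partial minimization preserve these bounds.

The gradient at a leaf is $\sum\pi_ss$, where

$$\pi_s=\Big(1+\sum_{s'\ne s}e^{(b_{s'}-b_s)/\eta-y_{s'}}\Big)^{-1},\qquad y_{s'}=(s-s')\cdot z/\eta .$$

As a function of $y$, this is a multivariate logistic distribution function. So the innermost averages satisfy (B).

The Hessian at a leaf is $(2\eta)^{-1}\sum\pi_s\pi_{s'}(s-s')(s-s')^T$. We claim that, at each step, all Hessians have the form $\sum_{a\in A}\mu_aaa^T$, with $\mu_a\ge0$ and a finite set $A$ depending only on $S$ and the step. Averaging preserves this form. For elimination, write $a=(a',a_y)$. By Lagrange's identity, the Schur complement is

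$$\frac{\sum_{a,b}\mu_a\mu_b\,(b_ya'-a_yb')(b_ya'-a_yb')^T}{2\sum_a\mu_aa_y^2},$$

as in the star–mesh transformation of networks. This proves the claim. Condition (E) follows once $M\ge|a'|/|a_y|$ for all $a$ with $a_y\ne0$.

For (A), integrate the Hessians along $d=z-z'$. Every $\nabla\varphi_\omega(z)-\nabla\varphi_\omega(z')$ lies in the cone generated by the vectors $\operatorname{sign}(a\cdot d)\,a$. This cone is pointed, because $d$ is positive on its nonzero generators. Hence the norm is comparable on it to a linear form. Only finitely many such cones occur, so (A) holds for large $M$. ∎

### B. Counting the Gradients

In this subsection, $a\lesssim b$ means $a\le C\ell^Cb$, where $C$ depends only on $n$, the type, and the radius $\rho$ introduced below.

Let $X$ be the tree of dyadic subcubes $x$ of $[0,1]^n$ of generations $|x|=0,\dots,\ell$. Write $x^-$ for the parent of $x$. Give $x$ the mass $2^{-n|x|}$, and let $\|\cdot\|_p$ now denote the $L^p$ norm on $X$. The total mass is $\ell+1$. A *labeling* $z$ assigns to each $x$ a point $z_x$ in the domain of the functions considered. Put

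$$\Lambda(R,z)=\sum_{|x|\ge1}2^{-(n-1)|x|}\,|\nabla R(z_x)-\nabla R(z_{x^-})|.$$

The *width* of a set $\Gamma$ of functions at a point is $w_\Gamma(z)=\operatorname{diam}\{\nabla R(z)\mid R\in\Gamma\}$.

(19) **Definition:** Let $\frac12<\beta\le1$ and $1/p=1-\beta$. A type has *exponent* $\beta$ if the following holds for every $\rho$, every $\ell$ and every power of two $B$ with $1\le B\le\lambda^n$. There is a family $\mathcal F$ of subsets of its class, called *cells*, with $\log|\mathcal F|\lesssim B$. Whenever $R$ is in the class, $|z_x|\le\rho$ for all $x$, and $\Lambda(R,z)\le1$, some cell $\Gamma$ containing $R$ satisfies

$$\|w_\Gamma(z_x)\|_p\lesssim B^{-\beta}.$$

The family is chosen before the labeling. This allows us to use optimal decisions as labels, although they depend on the unknown function.

(20) **Lemma:** A base class has exponent 1.

*Proof:* The points $L_iz$, $|z|\le\rho$, lie in a cube of side $\lambda^{O(1)}$. Divide each axis into $2^g$ intervals, $g=O(\ell)$, with mesh at most $1/B$ across this cube and with the two end intervals unbounded. Grouping the intervals dyadically in each coordinate gives at most $(g+1)^M$ partitions into boxes. A lower orthant with vertex on the grid is a disjoint union of at most $(g+1)^M$ such boxes.

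Round the $F_i$-mass of every box down to a multiple of $1/B$. In each partition at most $B$ rounded masses are nonzero. Round also the entries of $s_i$ and $L_i$ to multiples of $1/B$. The logarithm of the number of outcomes is $\lesssim B$. Functions with the same outcome have gradients within $\lesssim1/B$ of each other on the whole ball. ∎

For finer entropy estimates for distribution functions, see [4].

(21) **Lemma:** Elimination preserves the exponent.

*Proof:* Take the old cells for radius $(1+M)\rho$, and apply (E) to their eligible members. Let $\varphi(z)=\min_yR(z,y)$, with minimizer $y(z)$. By translation we may assume $y(0)=0$. Implicit differentiation gives $|y(z)|\le M|z|$.

Lift the labels to $\hat z_x=(z_x,y(z_x))$. Since $\nabla R(\hat z_x)=(\nabla\varphi(z_x),0)$, the value of $\Lambda$ is unchanged. Choose an old cell $\Gamma\ni R$ for this labeling.

Let $\tilde R\in\Gamma$ be eligible, with minimum $\tilde\varphi$. Integrating $|\nabla_z\tilde R_y|\le M\tilde R_{yy}$ from $y(z_x)$ to the minimizer of $\tilde R(z_x,\cdot)$ gives

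$$|\nabla\tilde\varphi(z_x)-\nabla_z\tilde R(\hat z_x)|\le M|\tilde R_y(\hat z_x)|\le Mw_\Gamma(\hat z_x).$$

So the new width at $z_x$ is at most $2(1+M)w_\Gamma(\hat z_x)$. ∎

(22) **Lemma:** If a type has exponent $\beta$, then after averaging it has exponent

$$\beta'=\frac12+\frac1n\Big(1-\frac1{2\beta}\Big).$$

*Proof:* We have $\frac12<\beta'<\beta$. Define $p'<p$ by $1/p'=1-\beta'$, and write $B=2^J$. We shall record the gradient at a few points and estimate the remaining gradient differences by sampling.

Let $R=\sum P_\omega\varphi_\omega$ with $\Lambda(R,z)\le1$. By (A), $\sum P_\omega\Lambda(\varphi_\omega,z)\le M$. Choose $c\ge1$ so that the numbers $t_\omega=c+\Lambda(\varphi_\omega,z)$ have mean $M+1$. Let $\psi$ equal $\varphi_\omega/t_\omega$ with probability $P_\omega t_\omega/(M+1)$. Then $R=(M+1)E\psi$. Every value of $\psi$ is in the old class and has $\Lambda(\psi,z)\le1$.

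*Step 1: Anchors.* Put $d(x)=E|\nabla\psi(z_x)-\nabla\psi(z_{x^-})|$, so that $\sum_{|x|=i}d(x)\le2^{(n-1)i}$. Call $x$ an *anchor* if it is the root or if $d(x)>2^{(n-1)|x|}/B$. There are at most $1+\ell B$ anchors. Summing over the other nodes of generation $i$, we find

$$\sum2^{-ni}d(x)^{n/(n-1)}\le2^{-ni}\,2^{(n-1)i}\big(2^{(n-1)i}/B\big)^{1/(n-1)}=B^{-1/(n-1)}.$$

Let $a(x)$ be the nearest anchor among $x$ and its ancestors. Fix a $\lambda^{-M-n}$-net of the ball of radius $\rho$, with $\lambda^{O(1)}$ points. Move each label to a nearest net point $\bar z_x$. This changes gradients by at most $1/B$ and widths by at most $2/B$.

For a pair $y=(z,z')$ of net points put $\Delta(y)=\nabla\psi(z)-\nabla\psi(z')$. Let $y_x=(\bar z_x,\bar z_{a(x)})$ and $\delta(x)=E|\Delta(y_x)|$. Then $\delta(x)$ is at most $2/B$ plus the sum of $d$ over the non-anchors on the path from $x$ to the root. A node and its descendants have at most $\ell+1$ times the mass of the node. Hence

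$$\|\delta\|_{n/(n-1)}\lesssim B^{-1/n}.\tag{23}$$

*Step 2: Successive approximations.* For each value of $\psi$ and each $j=0,\dots,J$, choose by (19) a cell $\Gamma_j\ni\psi$ with budget $2^j$. Put $w_j(y)=w_{\Gamma_j}(z)+w_{\Gamma_j}(z')$. The same observation on descendants shows that, for every value of $\psi$,

$$\|w_j(y_x)\|_p\lesssim2^{-j\beta}.\tag{24}$$

Let $e_j(y)$ be the shortest vector in the closed convex hull of $\{\nabla\chi(z)-\nabla\chi(z')\mid\chi\in\Gamma_j\}$. Set $e_{-1}=0$ and $w_{-1}=2M$. Then $|e_j|\le|\Delta|$ and $|\Delta-e_j|\le w_j$. So the increments $Y_j=e_j-e_{j-1}$ satisfy

$$|Y_j|\le\min(2|\Delta|,\;w_j+w_{j-1}).$$

*Step 3: Sampling.* Let $m_j=B/2^j$. Draw independent copies $\psi^1,\dots,\psi^B$, and record the cell $\Gamma_j^i$ of $\psi^i$ whenever $i\le m_j$. The logarithm of the number of possible records is $\lesssim\sum m_j2^j\lesssim B$. For every pair $y$, the record determines

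$$Z(y)=\sum_j\frac1{m_j}\sum_{i\le m_j}Y_j^i(y),\qquad V_j(y)=\frac1{m_j}\Big(\sum_{i\le m_j}|Y^i_j(y)|^2\Big)^{1/2}.$$

It also determines the least $\tau=\tau(y)$ in the list $\{2^rM/B\mid r=0,\dots,J+2\}$ such that $w_j^i(y)\le\tau m_j$ for all recorded cells. We claim that some sample satisfies, for all $y$ and $j$,

$$|E\Delta(y)-Z(y)|\lesssim\tau(y)+\sum_jV_j(y),\tag{25}$$

$$V_j(y)\lesssim\tau(y)+\big(E|Y_j(y)|^2/m_j\big)^{1/2}.\tag{26}$$

Fix $y$ and a number $\tau$ in the list. Let $\iota$ be the first $j\ge0$ with $w_j>\tau m_j$, or $J+1$ if there is none. Put $\bar Y_j=Y_j1_{\{j<\iota\}}$ and $v_j^2=E|\bar Y_j|^2/m_j$. Since $w_{-1}\le\tau m_{-1}$, we have $|\bar Y_j|\le3\tau m_j$ and

$$E\Big|\Delta-\sum_j\bar Y_j\Big|=E|\Delta-e_{\iota-1}|\le\tau+2\tau\sum_{j=0}^Jm_jP(\iota=j).\tag{27}$$

For $t\ge1$, each of the following statements fails with probability $O(e^{-t})$:

- If $m_jP(\iota=j)>t$, then $\iota^i=j$ for some $i\le m_j$.
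- $\big|m_j^{-1}\sum_{i\le m_j}\bar Y_j^i-E\bar Y_j\big|\le Ct(v_j+\tau)$.
- $\big|m_j^{-2}\sum_{i\le m_j}|\bar Y_j^i|^2-v_j^2\big|\le v_j^2/2+Ct\tau^2$.

The first is immediate. The other two are Bernstein's inequality for bounded independent variables; in the third, the summands lie in $[0,9\tau^2]$.

There are $\lambda^{O(1)}$ triples $(y,\tau,j)$. With $t$ a large multiple of $\ell$, some sample therefore satisfies all these statements. Now take $\tau=\tau(y)$. Then $\iota^i>j$ for $i\le m_j$, so $\bar Y_j^i=Y_j^i$. The first statement shows that (27) is $\lesssim\tau$. The third gives $v_j\lesssim V_j+\tau$ and also (26). The second then gives (25).

*Step 4: The new cells.* Add to the record the net points of the anchors, with the values of $\nabla R$ there rounded to multiples of $1/B$. The logarithm of the number of records is still $\lesssim B$.

The cell of a record consists of all members $\tilde R$ of the new class which have these rounded gradients and satisfy (25) for every pair, with $(\nabla\tilde R(z)-\nabla\tilde R(z'))/(M+1)$ in place of $E\Delta(y)$. The constant in (25) is the fixed one just obtained. Our $R$ belongs to the cell $\Gamma$ of its record. Since $\tau\ge1/B$, (25) and (26) give

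$$w_\Gamma(z_x)\lesssim\tau(y_x)+\sum_j\big(E|Y_j(y_x)|^2/m_j\big)^{1/2}.$$

We have $\tau\le M/B+2\max w^i_j/m_j$, the maximum being over the recorded cells. By (24),

$$\|\tau(y_x)\|_{p'}\lesssim\|\tau(y_x)\|_p\lesssim B^{-1}+\sum_jm_j^{1/p-1}2^{-j\beta}\lesssim B^{-\beta}\le B^{-\beta'}.$$

For the other terms, put $\alpha=1/\beta$ and $U_j(x)=(E|Y_j(y_x)|^p)^{1/p}$, a maximum if $p=\infty$. By (24), $\|U_j\|_p\lesssim2^{-j\beta}$. Since $(2-\alpha)+\alpha/p=1$, Hölder's inequality gives

$$\big(E|Y_j(y_x)|^2\big)^{1/2}\le(2\delta(x))^{1-\alpha/2}\,U_j(x)^{\alpha/2}.$$

Moreover,

$$\Big(1-\frac\alpha2\Big)\frac{n-1}n+\frac\alpha{2p}=\frac1{p'}.$$

Apply Hölder's inequality on $X$ and use (23). The $L^{p'}$ norm of the $j$-th term is

$$\lesssim m_j^{-1/2}\,B^{-(1-\alpha/2)/n}\,2^{-j/2}=B^{-\beta'}.$$

There are $J+1\lesssim1$ such terms. ∎

By (20), (21) and (22), a type with $N-2$ averagings has exponent $\beta_N=(s_N-1)/n$.

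### C. The Example

Let $\chi$ be smooth and supported in $(0,1)^n$, with $\partial_1\chi=1$ at the center. Take independent fair signs $\zeta_{\ell,j}$ and numbers $a_\ell>0$ with $\sum4^\ell a_\ell<\infty$. Put

$$f(u)=\tfrac12|u|^2+c\sum_{\ell\ge1}a_\ell\sum_{j\in\mathbb Z^n}\zeta_{\ell,j}\,\chi(2^\ell u-j),\tag{28}$$

with $c>0$ so small that the Hessian always lies between $I/2$ and $2I$. The function is of class $C^s$ whenever $\sum2^{\ell s}a_\ell<\infty$.

(29) **PROPOSITION:** If $a_\ell\ge2^{-\ell s_N+\sqrt\ell}$ for all large $\ell$, then almost surely $f$ is not an $N$-stage function on any cube.

*Proof:* By countability, it suffices to fix a dyadic cube and a type with $N-2$ averagings, and to show that the conclusion of (18) almost surely fails. Rescale the cube to $[0,1]^n$, renumber the layers of (28) accordingly, and label each $x\in X$ by its center.

Let $\beta=\beta_N$, and condition on all signs outside layer $\ell$. At each of the $\lambda^n$ centers of generation $\ell$, the derivative $\partial_1f$ equals a known number plus $A_\ell$ times an independent sign. Here

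$$A_\ell\ge c'\lambda^{-n\beta}2^{\sqrt\ell}$$

for large $\ell$, with $c'>0$ depending on the cube.

Suppose a member $R$ of the class is within $M\lambda^{-2n}$ of $f$ on the cube. Since $R$ is convex and $f$ has bounded Hessian, difference quotients with step $\lambda^{-n}/2$ give $|\nabla R-\nabla f|=O(\lambda^{-n})$ at all labels. Hence $\Lambda(R,z)=O(\ell)$, and $\Lambda(R/\ell^2,z)\le1$ for large $\ell$.

Use (19) with $B=\lambda^n2^{-\lceil\sqrt\ell/2\rceil}$. There are $\exp(o(\lambda^n))$ cells. Fix a member $R_\Gamma$ of each nonempty one. For some $\Gamma$,

$$\lambda^{-n}\sum_{|x|=\ell}\big|\partial_1f(z_x)-\ell^2\partial_1R_\Gamma(z_x)\big|\le C\ell^CB^{-\beta}=o(A_\ell).$$

Two sign patterns satisfying this inequality with the same cell differ in $o(\lambda^n)$ places. So only $\exp(o(\lambda^n))$ of the $2^{\lambda^n}$ patterns satisfy it with any cell, and its probability tends to zero as $\ell\to\infty$. But (18) would require it for every large $\ell$. ∎

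*Proof of (4)b) and c):* For b), take $a_\ell=2^{-\ell s_N+\sqrt\ell}$, which is allowed because $s_N>2$. For c), take $a_\ell=\ell^{-2}2^{-\ell(n/2+1)}$. Since $s_N>n/2+1$, Proposition (29) then applies to every $N$. ∎

### D. Special Cases

(30) **Two and three stages.** The thresholds are $n+1$ and $(n+3)/2$. In high dimension, a second corrective action nearly halves the smoothness required. All further actions together lower the threshold by exactly one half.

(31) **Two decision variables.** For $n=2$ we have $s_N=2+1/(N-1)$. Let $0<a<1$. Every $C^{2+a}$ function with positive definite Hessian is an $N$-stage function on a square if $N-1>1/a$, and some such function is not if $N-1<1/a$. For $n=1$, by contrast, (6)(iv) shows that two stages give every Lipschitz convex function on a compact interval.

*Remark:* Theorem (4) makes no assertion at $s=s_N$. Parts b) and c) apply in particular to stagewise independent right-hand sides. For $N\ge3$ the construction in a) uses dependence between stages, and the thresholds under independence are not determined here.
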